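\documentclass{amsart}
\title{The value of a war-like card game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{fullpage, amssymb}

\newcommand{\strong}[1]{\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem*{maintheorem}       {Main Theorem}
\newtheorem*{surplustheorem}    {Surplus Theorem}
\newtheorem*{mainlemma}         {Main Lemma}
\newtheorem*{monotonicitylemma} {Monotonicity Lemma}
\newtheorem*{battlelemma}       {Battle Lemma}
\newtheorem*{pricinglemma}      {Pricing Lemma}
\theoremstyle{definition}
\newtheorem*{definition*}       {Definition}
\newtheorem*{problem*}          {Problem}

\begin{document}

\begin{abstract}
  In the card game Peer Pressure, two players each play a card at the
  same time. The higher card leaves the game, its owner captures the
  lower one, and a player with no cards loses. Answering a question in
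  Winkler's ``Mathematical Mind-Benders'', Alexeev and Tsimerman showed
  that after a large unbiased deal, typically neither player can be sure
  of winning. We determine how likely each of them is to win under
  optimal randomized play.

  Give the $k$th lowest of the $n$ cards $4/(2-\sqrt{k/n})^2$ points, and
  let $S$ be the first player's total minus the second's. For all but a
  vanishing fraction of deals, she wins with probability
  $\Phi(S/\sqrt{4n/3})+o(1)$, where $\Phi$ is the standard normal
  distribution function. When each card is dealt by a fair coin, this
  probability converges in distribution to $\Phi(\sqrt5\,Z)$ with $Z$
  standard normal. When the cards are dealt at random in any fixed ratio
  $r>1$ in her favor, it is typically exponentially close to one.
\end{abstract}
\maketitle

\section*{Introduction}

Peer Pressure is played by Alice and Bob with $n$ cards of distinct
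ranks, which are divided between them face up. In each \emph{battle},
both players choose a card simultaneously. The higher of the two is
removed from the game, and the player who chose it takes the lower one.
Whoever is left without cards loses. Only the order of the cards matters,
so a \emph{position} is a sequence of signs $\eps_1,\dots,\eps_n$, with
$\eps_k=1$ if the $k$th lowest card is Alice's and $\eps_k=-1$ if it is
Bob's. We write $a$ and $b$ for the sizes of their hands.

By the minimax theorem, every position has a \emph{value} $V$: Alice has
a mixed strategy that wins with probability at least $V$, and Bob has one
that wins with probability at least $1-V$. For example, $1,2,4$ against
$3,5$ amounts to matching pennies and has value $1/2$.

Winkler~\cite{Winkler} asked how often a large random deal has value
exactly $0$ or $1$. Alexeev and Tsimerman~\cite{AT} answered this.
Following them, we use the word \emph{generically} to mean ``with
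probability tending to one as $n\to\infty$''. They showed that if the
cards are dealt in the ratio $r:1$, then generically $0<V<1$ when
$1\le r<\frac{1+\sqrt5}2$, and generically $V=1$ when
$r>\frac{1+\sqrt5}2$. In the first range, which includes the original
game, this does not say who is the favorite or by how much. We answer
that question by means of a point count, in which the highest card is
worth about four times the lowest.

\begin{definition*}
  The \emph{point count} of a position is
  \[
    S=\sum_{k=1}^n \eps_k f(k/n),\qquad\text{where}\qquad
    f(x)=\frac{4}{(2-\sqrt x)^2}.
  \]
  A position is \emph{well mixed} if, for every $\ell$, the signs of any
  $\ell$ consecutive cards have a sum of absolute value at most
  $\sqrt\ell\log n$. Alice's \emph{surplus} is $L=a-b-3D$, where $D\ge0$
  is the largest amount by which Bob's cards outnumber hers among the
  $\ell$ highest cards, for $0\le\ell\le n$. A \emph{run} is a maximal
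  set of consecutive cards with the same owner, and a move is
  \emph{thrifty} if it plays the lowest card of a run.
\end{definition*}

Throughout, $c$ and $C$ denote positive absolute constants that may change
from line to line, and implied constants are absolute unless stated
otherwise. Most of our work goes into the following lemma. It provides a
corrected point count that Alice can make behave at least as well as a
fair random walk whose steps have variance $4/3$.

\begin{mainlemma}
  There is a function $U$, defined on all positions with $a\ge1$, with
  the following properties.
  \begin{itemize}
  \item[(i)] $L-O(n^{0.4995})\le U\le 4a-b+O(n^{0.55})$.
  \item[(ii)] If the position is well mixed, then
    $U\ge S-O(n^{0.4995})$.
  \item[(iii)] Suppose that $n$ is sufficiently large, $b\ge1$,
    $U\ge-n^{0.54}$, and $|\rho|\le n^{-0.499}$. Then $a\ge2$, and Alice
    has a mixed move such that, against each thrifty move of Bob, the
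    change in $U$ is at least a random variable $\xi=O(1)$ with
    \[
      \E\bigl[\xi+\rho(\xi^2-\tfrac43)\bigr]\ge-O(n^{-0.5005}).
    \]
  \end{itemize}
\end{mainlemma}

From it we obtain our main result. Let $\Phi$ be the distribution function
of a standard normal variable $Z$.

\begin{maintheorem}
  Every well mixed position with $n$ cards has value
  \[
    V=\Phi\Bigl(\frac{S}{\sqrt{4n/3}}\Bigr)+O(n^{-c}).
  \]
  Moreover, fix $\lambda\in\mathbb R$ and put
  $\mu=8\sqrt3\,(1-\log2)\lambda$. Both of the following deals are
  generically well mixed.
  \begin{itemize}
  \item If each card independently goes to Alice with probability
    $\frac12+\lambda/\sqrt n$, then $V$ converges in distribution to
    $\Phi(\mu+\sqrt5\,Z)$.
  \item If Alice receives a uniformly random set of
    $\lfloor n/2+\lambda\sqrt n\rfloor$ cards, then $V$ converges in
    distribution to $\Phi\bigl(\mu+\sqrt{5-48(1-\log2)^2}\,Z\bigr)$.
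  \end{itemize}
\end{maintheorem}

The case $\lambda=0$ covers both unbiased deals considered in~\cite{AT}.
The same lemma also gives a bound that needs no mixing assumption.

\begin{surplustheorem}
  Every position with $n$ cards and surplus $L>0$ has value
  $V\ge1-Ce^{-cL^2/n}$. In particular, if the cards are dealt at random
  in a fixed ratio $r:1$ with $r>1$, then generically $V\ge1-e^{-c_rn}$
  for some constant $c_r>0$.
\end{surplustheorem}

Thus the golden ratio is the threshold for a certain win, but the
threshold for a nearly certain win is $r=1$. The Main Theorem describes
the transition at this threshold, which has width of order $\sqrt n$
cards.

We know of no earlier asymptotic estimate for the value of a random deal
in the range where~\cite{AT} gives $0<V<1$. Among related games,
single-suit whist, in which moves are sequential, was solved by
W\"astlund~\cite{Wastlund}, and the simultaneous Game of Pure Strategy was
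solved by computer for the standard deck~\cite{RB}. Fill and
Wilson~\cite{FW} analyzed Knock 'em Down on the scale $\sqrt n$. In
simultaneous contests where every piece is used exactly once, uniformly
random play is optimal~\cite{JTC}; in Peer Pressure, by contrast, captured
cards return to play. Our proof borrows three general ideas: defending the
worst of a family of linear scores, as in Blackwell's approachability
theorem~\cite{Blackwell}; smoothing such a minimum by an entropy
term~\cite{CBL}; and composing with a solution of the heat equation, as is
done in online prediction (see~\cite{KKW}).

\section*{Proofs}

The only fact about the game that we take from earlier work is the
following special case of a lemma of Alexeev and Tsimerman.

\begin{monotonicitylemma}[\cite{AT}]
  If Alice trades one of her cards for a higher card of Bob's, then the
  value does not decrease.
\end{monotonicitylemma}

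The cards in one of Bob's runs all beat the same cards of Alice. When they
win, the next position does not depend on which of them was played. When
they lose, the lemma shows that the lowest was the best choice. By
induction on $n$, the value is unchanged if Bob is allowed only thrifty
moves, and we impose this restriction from now on.

We first explain where $f$ comes from. Suppose that every card has a fixed
price, increasing with its rank. If Alice plays a card of price $x$ and
Bob plays one of price $y$, then her total minus his changes by
\[
  K(x,y)=\begin{cases}2y-x&\text{if }x>y,\\ y-2x&\text{if }x\le y,
  \end{cases}
\]
where we have awarded ties to Bob. On $[1,4]$, define the distribution
functions
\[
  P(u)=2-2/\sqrt u\qquad\text{and}\qquad R(u)=P(u)^2.
\]
One checks that $\int K(x,y)\,dP(x)=0$ for every $y\in[1,4]$, so a player
who draws a price from $P$ breaks even. If both players do so, the
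discarded price is distributed according to $R$. The deck therefore keeps
its shape if its prices are distributed according to $R$, and $f$ is the
inverse function of $R$.

If $X$ and $Y$ are independent with distribution $P$, then $\E X=2$ and
$\E X^2=14/3$, while
\begin{equation}\label{moments}
  \int_0^1f=\E\max(X,Y)=8(1-\log2),\qquad
  \int_0^1f^2=\E\max(X,Y)^2=\frac{20}3.
\end{equation}
Hence $\E\min(X,Y)^2=8/3$. The function
$K(x,y)^2=(2\min(x,y)-\max(x,y))^2$ is Lipschitz. So is
$v(y)=\int K(x,y)^2\,dP(x)$, and
\begin{equation}\label{variance}
  \int v\,dP=4\cdot\frac83-4\cdot 2^2+\frac{20}3=\frac43 .
\end{equation}

There are two obstacles to turning this into a proof. Bob need not
cooperate in keeping the shape of the deck, and Alice can play only the
cards that she holds. We deal with the second obstacle by letting prices
change only immediately above Alice's runs.

\begin{definition*}
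  Suppose that Alice has $m\ge1$ runs. Cut the deck immediately above
  each of them, and call the pieces \emph{levels} $0,\dots,m$, from
  lowest to highest. Each level $i<m$ consists of some cards of Bob's
  followed by a run of Alice's. Level $m$, which may be empty, contains
  only Bob's cards. A \emph{pricing} is a sequence
  $1=g_0\le g_1\le\dots\le g_m=4$, and it gives the price $g_j$ to every
  card in level $j$. Its \emph{increments} are $\delta_j=g_j-g_{j-1}$ for
  $j\ge1$, and we put $\delta_0=0$.
\end{definition*}

Suppose that Alice makes a thrifty move in level $i<m$ and Bob makes one
in level $j$. Then Alice wins the battle exactly when $i\ge j$. We assign
the remaining cards to \emph{provisional levels} as follows. If Alice
wins and $j\ge1$, the card she captures, which was the lowest in level
$j$, moves to level $j-1$. All other cards keep their levels. The price of
the captured card falls by $\Delta_{ij}$, and Alice's total minus Bob's
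changes by $K_{ij}$, where
\[
  \Delta_{ij}=\begin{cases}\delta_j&\text{if }i\ge j,\\
  0&\text{if }i<j,\end{cases}
  \qquad\qquad
  K_{ij}=\begin{cases}2g_j-\delta_j-g_i&\text{if }i\ge j,\\
  g_j-2g_i&\text{if }i<j.\end{cases}
\]
The next lemma says that Alice can essentially still break even, however
coarse the pricing is. At a cost of second order, she can also neutralize
small side payments of mean zero.

\begin{battlelemma}
  Let $1=g_0<\dots<g_m=4$, and let $\gamma>0$ be smaller than a suitable
  absolute constant. Let $w$ and $h$ be $\gamma$-Lipschitz functions on
  $[1,4]$ with $\int w\,dR=\int h\,dP=0$. Then there is a random
  $i\in\{0,\dots,m-1\}$ such that, for every $j\in\{0,\dots,m\}$,
  \begin{gather*}
    \E\bigl[K_{ij}+w(\max(g_i,g_j))+h(g_j)-\gamma\Delta_{ij}\bigr]
      \ge-O(\gamma^2),\\
    \E K_{ij}^2=v(g_j)+O\bigl(\gamma+\max\nolimits_l\delta_l\bigr).
  \end{gather*}
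\end{battlelemma}
\begin{proof}
  Let $\bar w$ be the piecewise linear function that interpolates $w$ at
  the points $g_j$, and let $\bar h=h+2P\cdot(w-\bar w)$. These functions
  agree with $w$ and $h$ at the $g_j$. The first is $\gamma$-Lipschitz.
  The second is $11\gamma$-Lipschitz, since $|w-\bar w|\le3\gamma$ and
  $0\le P,P'\le1$. Because $dR=2P\,dP$, we have
  \begin{equation}\label{meanzero}
    \int\bar w\,dR+\int\bar h\,dP=0.
  \end{equation}

  \strong{A continuous strategy.} Let $F$ solve the linear equation
  \[
    2yF'=2-F+\bar w'F+\bar h',\qquad F(1)=26\gamma,
  \]
  until it reaches $1$. While $0\le F\le1$, it is increasing. Since
  $2yP'=2-P$, we have
  \[
    \bigl|\bigl(\sqrt y\,(F-P)\bigr)'\bigr|
    =\frac{|\bar w'F+\bar h'|}{2\sqrt y}\le\frac{6\gamma}{\sqrt y},
  \]
  so $0\le F-P\le38\gamma$. In particular, $F$ reaches $1$ at some
  $y_*\le4$. Put $F=1$ on $[y_*,4]$, so that $0\le F-P\le38\gamma$ on all
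  of $[1,4]$. Let $X\in[1,4]$ have distribution function $F$. Its only
  atom is at $1$ and has mass $26\gamma$. Define
  \[
    A(y)=\E\bigl[K(X,y)+\bar w(\max(X,y))\bigr]+\bar h(y).
  \]
  This function is Lipschitz on $[1,4]$, and almost everywhere
  $A'=-2yF'+2-F+\bar w'F+\bar h'$. Thus $A$ equals a constant $\alpha$ on
  $[1,y_*]$ and increases afterward.

  To estimate $\alpha$, evaluate $A$ at an independent copy of $X$ and
  take expectations. Since $K$ is antisymmetric off the diagonal and
  $K(1,1)=-1$,
  \[
    \alpha=-(26\gamma)^2+\int\bar w\,d(F^2)+\int\bar h\,dF.
  \]
  Integration by parts shows that replacing $F$ by $P$ changes the two
  integrals by $O(\gamma^2)$. By~\eqref{meanzero}, $\alpha=O(\gamma^2)$.

  \strong{Rounding.} Round $X$ at random to one of the two neighboring
  prices, $g_I$, in such a way that $\E[g_I\mid X]=X$. Let
  $i=\min(I,m-1)$. Write $\Pi_{ij}$ for the quantity inside the first
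  expectation in the lemma. We show that $\E\Pi_{ij}\ge\alpha$.

  If $j=m$, then $i<j$ and $g_i\le g_I$, so
  $\E\Pi_{im}\ge4-2\E X+w(4)+h(4)=A(4)$. If $j<m$, the formula for
  $\Pi_{ij}$ is decreasing in $i$ for $j\le i\le m$, so it is enough to
  bound $\E\Pi_{Ij}$. For $j=0$, this is
  $\E[2-X+\bar w(X)]+h(1)\ge A(1)$.

  For $0<j<m$, let $Y$ be uniform on $[g_{j-1},g_j]$ and independent of
  $(X,I)$. A direct calculation gives
  \[
    \E\bigl[K_{Ij}-K(X,Y)\mid X\bigr]=
    \begin{cases}
      \delta_j/2&\text{if }X\le g_{j-1},\\
      (1-t)(1+3t)\,\delta_j/2&\text{if }X=g_{j-1}+t\delta_j,\ 0<t<1,\\
      0&\text{if }X\ge g_j.
    \end{cases}
  \]
  The atom at $1$ therefore ensures that
  $\E K_{Ij}\ge\E K(X,Y)+13\gamma\delta_j$. This excess pays for the
  other terms. Indeed, $w(\max(g_I,g_j))$ and $\bar w(\max(X,Y))$ have
  the same conditional mean when $X\ge g_j$, and otherwise they differ by
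  at most $\gamma\delta_j$. Also $|h(g_j)-\bar h(Y)|\le11\gamma\delta_j$
  and $\gamma\Delta_{Ij}\le\gamma\delta_j$. Hence
  $\E\Pi_{Ij}\ge\E A(Y)\ge\alpha$.

  \strong{The second moment.} We have $|g_i-X|\le\max_l\delta_l$, and
  $K^2$ is Lipschitz. So $K_{ij}^2=K(X,g_j)^2+O(\max_l\delta_l)$.
  Finally, $\E K(X,g_j)^2=v(g_j)+O(\gamma)$ because $F=P+O(\gamma)$.
\end{proof}

We turn to the first obstacle. Alice will judge a position by the pricing
that is least favorable to her, after adding penalties that discourage
pricings far from $f$.

\begin{definition*}
  For a position with $n$ cards and $a\ge1$, put
  \[
    \kappa=n^{-0.48},\qquad s=n^{-0.3},\qquad
    \theta=n^{-0.15},\qquad\eta=n^{0.499}.
  \]
  Given a pricing $g$, let $p_k$ be the price of the $k$th lowest card,
  and let $M(u)$ be the number of cards of price at most $u$. The
  \emph{appraisal} of the position under $g$ is
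  $W(g)=\Lambda+J+T+\eta H$, where
  \[
    \Lambda=\sum_k\eps_kp_k,\quad
    J=\frac\kappa n\int_1^4(M-nR)^2\,du,\quad
    T=s\int_1^4(\theta n-M)_+\,du,\quad
    H=\sum_{j=1}^m\delta_j\log\delta_j,
  \]
  and $0\log0=0$. We define $U=\min_gW(g)$. A pricing is \emph{regular}
  if $|M/n-R|\le n^{-0.005}$ throughout $[1,4]$.
\end{definition*}

The term $J$ pulls the prices toward $f$, and $H$ makes the minimizer
stable. The term $T$ is needed only because a battle can create a new run
at the bottom of the deck. Using $M(u)^2=\sum_k(2k-1)\one[p_k\le u]$, we
can write the two middle terms card by card:
\begin{equation}\label{cardwise}
  J=\kappa n\int_1^4R^2\,du
    +2\kappa\sum_k\int_{p_k}^4\Bigl(\frac{k-1/2}{n}-R(u)\Bigr)du,
  \qquad
  T=s\sum_kz_k(p_k-1),
\end{equation}
where $z_k$ is the length of $[k-1,k]\cap[0,\theta n]$. In particular,
$W$ is convex, $T$ is affine, and $|\partial J/\partial p_k|\le2\kappa$.

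\begin{pricinglemma}
  Let $n$ be sufficiently large, and put $\beta=n^{-0.002}$.
  \begin{itemize}
  \item[(a)] An irregular pricing has $J\ge cn^{0.505}$.
  \item[(b)] A regular pricing has $\delta_j\le3\beta$ for all $j$ and
    $p_k=f(k/n)+O(\beta)$ for all $k$.
  \item[(c)] A pricing $g$ that minimizes $W$ is strictly increasing. For
    any fixed $B>0$ and all pricings $g'$,
    \[
      W(g')-W(g)\ge B\max_j|g'_j-g_j|-
      \begin{cases}
        O_B(n^{-0.501})&\text{if $g$ is regular,}\\
        O_B(n^{-0.499})&\text{otherwise.}
      \end{cases}
    \]
  \end{itemize}
\end{pricinglemma}
\begin{proof}
  Put $\zeta=n^{-0.005}$, and note that $c(u-1)\le R'(u)\le2$.

  \strong{Irregular pricings are expensive.} If $M(u)/n-R(u)>\zeta$, then
  $R(u)<1-\zeta$, so $u\le4-\zeta/2$. Since $M$ is nondecreasing,
  $M/n-R\ge\zeta/2$ on $[u,u+\zeta/4]$. If $M(u)/n-R(u)<-\zeta$, the same
  argument applies on $[u-\zeta/4,u]$. In either case
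  $J\ge c\kappa n\zeta^3=cn^{0.505}$.

  \strong{Regular pricings are close to $f$.} An interval of length
  $\beta$ in $[1+\beta,4]$ has $R$-measure at least $c\beta^2$, which is
  much larger than $\zeta$. So under a regular pricing,
  \begin{equation}\label{dense}
    \text{every interval of length $\beta$ in $[1+\beta,4]$ contains the
    prices of at least $c\beta^2n$ cards.}
  \end{equation}
  This gives $\delta_j\le3\beta$. Also, $M(p_k)\ge k$, and $M(u)<k$ for
  $u<p_k$. Hence $|R(p_k)-k/n|\le\zeta$, and so
  $|p_k-f(k/n)|\le C\sqrt\zeta\le C\beta$.

  \strong{The minimizer is stable.} The function $\delta\log\delta$ has
  slope $-\infty$ at $0$, and the other terms of $W$ are Lipschitz. So
  all increments of $g$ are positive. Since the derivative of $W$ at $g$
  in the direction of $g'$ is nonnegative, \eqref{cardwise} gives
  \begin{equation}\label{bregman}
    W(g')-W(g)\ge
    2\kappa\sum_k\int_{p_k}^{p_k'}\bigl(R(u)-R(p_k)\bigr)du
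    +\eta\sum_{j=1}^m\Bigl(\delta_j'\log\frac{\delta_j'}{\delta_j}
      -\delta_j'+\delta_j\Bigr).
  \end{equation}
  Every term on the right is nonnegative. Suppose that the prices of two
  distinct levels differ by $\omega$ under $g$ and by $\omega'$ under
  $g'$. The log-sum inequality, applied to the increments between these
  levels, gives
  \begin{equation}\label{twolevels}
    W(g')-W(g)\ge
    \eta\Bigl(\omega'\log\frac{\omega'}\omega-\omega'+\omega\Bigr)
    \ge\frac{\eta(\omega'-\omega)^2}{2\max(\omega,\omega')}.
  \end{equation}

  Let $\nu=\max_j|g'_j-g_j|$. We may assume that $\nu>0$; say it is
  attained at level $l$. Comparing levels $0$ and $l$ gives
  $W(g')-W(g)\ge\eta\nu^2/6\ge B\nu-O_B(1/\eta)$. This proves the second
  bound in (c). It also proves the first unless $\nu<6B/\eta$, so we may
  now assume that $g$ is regular and $\nu\le\beta/2$.

  Choose an interval of length $\beta$ in $[1+\beta,4]$ that lies within
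  $2\beta$ of $g_l$, and consider the cards whose $g$-prices belong to
  it. If all of their prices change by at least $\nu/2$, then
  by~\eqref{dense} the first term of~\eqref{bregman} is at least
  $c\kappa\beta^3n\nu^2=cn^{0.514}\nu^2$. Otherwise, apply
  \eqref{twolevels} to level $l$ and the level of one of these cards whose
  price changes by less than $\nu/2$. Then $|\omega'-\omega|\ge\nu/2$ and
  $\omega,\omega'\le3\beta$, which gives the lower bound
  $\eta\nu^2/(24\beta)$. In both cases,
  \[
    W(g')-W(g)\ge cn^{0.501}\nu^2\ge B\nu-O_B(n^{-0.501}).\qedhere
  \]
\end{proof}

We can now verify that $U$ has the properties promised in the
introduction.

\begin{mainlemma}[redux]
  The function $U$ satisfies the following.
  \begin{itemize}
  \item[(i)] $L-O(n^{0.4995})\le U\le 4a-b+O(n^{0.55})$.
  \item[(ii)] If the position is well mixed, then
    $U\ge S-O(n^{0.4995})$.
  \item[(iii)] Suppose that $n$ is sufficiently large, $b\ge1$,
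    $U\ge-n^{0.54}$, and $|\rho|\le n^{-0.499}$. Then $a\ge2$, and Alice
    has a mixed move such that, against each thrifty move of Bob, the
    change in $U$ is at least a random variable $\xi=O(1)$ with
    \[
      \E\bigl[\xi+\rho(\xi^2-\tfrac43)\bigr]\ge-O(n^{-0.5005}).
    \]
  \end{itemize}
\end{mainlemma}
\begin{proof}
  We may assume throughout that $n$ is large. Let $g$ minimize $W$.

  \strong{The size of $U$.} Summation by parts gives
  $\Lambda=a-b+\sum_j\delta_jD_j$, where $D_j\ge-D$ is the sum of the
  signs in levels $j$ and above. So $L\le\Lambda\le4a-b$. We also have
  $0\le J\le3n^{0.52}$, $0\le T\le3n^{0.55}$, and $H=O(\log n)$. This
  proves (i).

  In a well mixed position, summation by parts shows that $\Lambda$ and
  $S$ are both $O(\sqrt n\log n)$. If $g$ is irregular, then (ii) follows
  from $J\ge cn^{0.505}$. If $g$ is regular, the sequence
  $x_k=p_k-f(k/n)$ is $O(\beta)$ and has total variation at most $6$.
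  Split the deck into $O(1/\beta)$ blocks of at most $\beta n$
  consecutive cards. On each block, $|\sum\eps_kx_k|$ is at most
  $\sqrt{\beta n}\log n$ times the sum of $O(\beta)$ and the variation of
  $x$ on that block. Adding these bounds gives
  $\Lambda-S=O(\sqrt{\beta n}\log n)=O(n^{0.499}\log n)$, which proves
  (ii).

  Now assume the hypotheses of (iii). The upper bound in (i) gives
  $a\ge n/6\ge2$, so $U$ is defined after the battle. Suppose that Alice
  and Bob make thrifty moves in levels $i$ and $j$. Let $W^*$ be the
  appraisal of the new position with its \emph{provisional} levels. It is
  defined by the same formulas as $W$, with $n-1$ in place of $n$, except
  that $\kappa,s,\theta,\eta$ keep their old values. Thus $W$ and $W^*$
  are functions on the same set of pricings. We compare $U=W(g)$ first
  with $W^*(g)$, then with $\min W^*$, and finally with the new value of
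  $U$.

  \strong{Keeping the old prices.} Under $g$, the term $\Lambda$ changes
  by $K_{ij}$, and $H$ does not change. The discarded card has price
  $y=\max(g_i,g_j)$, so
  \[
    M^*(u)-M(u)=-\one[y\le u]+\one[g_j-\Delta_{ij}\le u<g_j].
  \]
  Define
  \[
    \psi=\frac{2\kappa}{n-1}(M-nR)-s\,\one[M<\theta n].
  \]
  This function does not depend on $i$ or $j$, and $|\psi|\le2s$. Write
  $M^*-(n-1)R=(M-nR)+(M^*-M+R)$. Bounding the convex functions $x^2$ and
  $x_+$ from below by their supporting lines, we get
  \[
    J^*+T^*\ge J+T+\frac J{n-1}+\int_1^4\psi\,(M^*-M+R)\,du
      -s\int_1^4(\theta-R)_+\,du.
  \]
  The last term is $O(s\theta^{3/2})=O(n^{-0.525})$. Let $w$ be the
  antiderivative of $\psi$ with $\int w\,dR=0$. Integration by parts
  gives $\int_1^4\psi\,(R-\one[y\le u])\,du=w(y)$. Therefore
  \begin{equation}\label{oldprices}
    W^*(g)-U\ge\Gamma_{ij}+\frac J{n-1}-O(n^{-0.525}),
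    \quad\text{where}\quad
    \Gamma_{ij}=K_{ij}+w(\max(g_i,g_j))-2s\Delta_{ij}.
  \end{equation}
  Note that $\Gamma_{ij}=K_{ij}+O(s)$.

  \strong{Changing the prices.} The function $W^*-W$ is $O(1)$-Lipschitz
  in the maximum norm. To see this, use~\eqref{cardwise}. The entropy
  terms cancel, and the two cards played contribute $O(1)$. Every other
  card keeps its level, and its coefficient $(k-1/2)/n$ changes by
  $O(1/n)$. Only $O(1)$ cards have their weights $z_k$ changed.

  Part (c) of the Pricing Lemma now shows that $W^*(g)-\min W^*$ is
  $O(n^{-0.501})$ if $g$ is regular, and $O(n^{-0.499})$ otherwise. In
  the second case, part (a) gives $J/(n-1)\ge cn^{-0.495}$, which more
  than covers the loss. Let $\chi$ be $0$ if $g$ is regular and $1$ if it
  is not. With~\eqref{oldprices}, we obtain
  \begin{equation}\label{newprices}
    \min W^*\ge U+\Gamma_{ij}+\chi n^{-0.496}-O(n^{-0.501}).
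  \end{equation}

  \strong{Changing the levels.} Let $\widetilde W$ be the appraisal of
  the new position with its true levels, still with the old values of
  $\kappa,s,\theta,\eta$. We claim that
  \begin{equation}\label{newlevels}
    \min\widetilde W\ge\min W^*-O(1/n).
  \end{equation}
  If $j\ge1$, then in each provisional level all of Bob's cards lie below
  all of Alice's, and she has no card in provisional level $m$. So each
  of her runs ends at the top of a provisional level below $m$. Any
  pricing of the true levels can then be regarded as a pricing of the
  provisional levels, by inserting zero increments. This preserves the
  appraisal, so $\min\widetilde W\ge\min W^*$.

  If $j=0$, then Alice has captured the lowest card of the deck. The same
  argument applies unless this card now forms a run by itself, so suppose
  that it does. Let $\tilde g$ minimize $\widetilde W$, and put
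  $q=\tilde g_1$ and $t=1-1/q\in(0,3/4]$. Under $\tilde g$, the lowest
  card has price $1$ and all other cards have price at least $q$. All
  true cuts but the lowest are boundaries between provisional levels.
  Define a pricing $\hat g$ of the provisional levels by dropping the
  lowest increment $q-1$, dividing the other increments by $q$, and then
  adding $4t$ to the increment below provisional level $m$. The
  increments sum to $(4-q)/q+4t=3$, as required. The lowest card keeps
  the price $1$. The cards of provisional level $m$, say $b'$ in number,
  are all Bob's and keep the price $4$. Every other price is multiplied
  by $1-t$.

  Marking the terms of $W^*(\hat g)$ with hats and those of
  $\widetilde W(\tilde g)$ with tildes, we find from~\eqref{cardwise}
  that
  \begin{align*}
    \hat\Lambda-(1-t)\tilde\Lambda&=t-4tb',\\
    \hat J-(1-t)\tilde J&\le C\kappa nt,\\
    \hat T-(1-t)\tilde T&\le-st\bigl(\theta(n-1)-1\bigr)+4stb',\\
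    \hat H-(1-t)\tilde H&\le-t\log(q-1)+Ct\le-t\log t+Ct.
  \end{align*}
  The second line holds because each price moves by at most $4t$ and
  $\tilde J\le3\kappa n$. For the last line, we used
  $(\delta/q)\log(\delta/q)\le(1-t)\delta\log\delta$, the identity
  $(1-t)(q-1)=t$, and the fact that $\delta\log\delta$ has slope at most
  $1+\log3$ on $(0,3]$. The terms involving $b'$ have a nonpositive sum,
  and $s\theta n=n^{0.55}$. Hence
  \[
    \min W^*\le(1-t)\min\widetilde W
      -t\bigl(n^{0.55}-O(n^{0.52})+\eta\log t\bigr).
  \]
  By~\eqref{newprices}, $\min W^*\ge-2n^{0.54}$. Rearranging and then
  minimizing over $t$ gives
  \[
    (1-t)\bigl(\min\widetilde W-\min W^*\bigr)
    \ge t\bigl(\tfrac12n^{0.55}+\eta\log t\bigr)
    \ge-\eta\exp\bigl(-\tfrac12n^{0.051}\bigr).
  \]
  Since $1-t\ge1/4$, this proves~\eqref{newlevels}.

  It remains to update the parameters from $n$ to $n-1$. This increases
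  $\kappa$, $s$, and $\theta$, which can only increase the appraisal. It
  changes $\eta H$ by $O(n^{-0.501}\log n)$. So by~\eqref{newprices}
  and~\eqref{newlevels}, the change in $U$ is at least
  \[
    \xi=\Gamma_{ij}+\chi n^{-0.496}-n^{-0.5005}=K_{ij}+O(s).
  \]

  \strong{Alice's move.} Alice chooses her level $i$ by the Battle Lemma,
  with $\gamma=2s$, with $w$ as above, and with $h=\rho(v-4/3)$. The
  function $h$ is $\gamma$-Lipschitz, and $\int h\,dP=0$
  by~\eqref{variance}. For each thrifty move of Bob, the two conclusions
  of that lemma give
  \[
    \E\bigl[\xi+\rho(\xi^2-\tfrac43)\bigr]\ge
    \chi n^{-0.496}-n^{-0.5005}
    -O\bigl(s^2+|\rho|s+|\rho|\max\nolimits_l\delta_l\bigr).
  \]
  Here $s^2+|\rho|s=O(n^{-0.6})$. If $g$ is regular, then
  $|\rho|\max_l\delta_l=O(n^{-0.501})$. Otherwise this term is
  $O(n^{-0.499})$, and $\chi n^{-0.496}$ absorbs it. This proves (iii).
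\end{proof}

The parameter $\rho$ prevents Bob from profiting by making the game more
or less volatile. This is what lets us find the value itself, and not just
the scale on which it varies.

\begin{maintheorem}[redux]
  Every well mixed position with $n$ cards has value
  $V=\Phi(S/\sqrt{4n/3})+O(n^{-c})$. Moreover, fix $\lambda\in\mathbb R$
  and put $\mu=8\sqrt3\,(1-\log2)\lambda$. Both of the following deals
  are generically well mixed.
  \begin{itemize}
  \item If each card independently goes to Alice with probability
    $\frac12+\lambda/\sqrt n$, then $V$ converges in distribution to
    $\Phi(\mu+\sqrt5\,Z)$.
  \item If Alice receives a uniformly random set of
    $\lfloor n/2+\lambda\sqrt n\rfloor$ cards, then $V$ converges in
    distribution to $\Phi\bigl(\mu+\sqrt{5-48(1-\log2)^2}\,Z\bigr)$.
  \end{itemize}
\end{maintheorem}
\begin{proof}
  Fix a large $n$. For real $k\in[0,n]$, put
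  \[
    \sigma_k^2=\tfrac43(k+n^{0.9}),\qquad
    \Psi_k(u)=\Phi\Bigl(\frac{u-n^{0.46}}{\sigma_k}\Bigr).
  \]
  We have $\partial_k\Psi_k=\frac23\Psi_k''$. So for $\xi=O(1)$ and
  $k\ge1$, Taylor's theorem gives, uniformly in $u$,
  \begin{equation}\label{taylor}
    \Psi_{k-1}(u+\xi)=\Psi_k(u)+\Psi_k'(u)\,\xi
      +\tfrac12\Psi_k''(u)\bigl(\xi^2-\tfrac43\bigr)+O(\sigma_k^{-3}).
  \end{equation}

  \strong{A lower bound for every position.} We show by induction on
  $k\le n$ that every position with $k$ cards and $a\ge1$ satisfies
  \begin{equation}\label{induction}
    V\ge\Psi_k(U)-e_k,\qquad\text{where}\qquad
    e_k=\frac1n+C\sum_{l=1}^k\bigl(l^{-0.5005}\sigma_l^{-1}
      +\sigma_l^{-3}\bigr).
  \end{equation}
  This is clear if $b=0$, which includes the case $k=1$. Put
  $z=(U-n^{0.46})/\sigma_k$. The claim is also clear if $z\le-\log n$,
  since then $\Psi_k(U)\le1/n$.

  So assume that $b\ge1$ and $z>-\log n$. If $k\le n^{0.9}$, then
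  $U\ge n^{0.46}/2$, and part (i) of the Main Lemma shows that $k$ is
  large. If $k>n^{0.9}$, then $U\ge-2\sqrt k\log n\ge-k^{0.54}$. In
  either case, part (iii) applies to the position.

  If $z\le\log n$, take $\rho=\Psi_k''(U)/(2\Psi_k'(U))=-z/(2\sigma_k)$.
  This is allowed, since $|\rho|\le(k+n^{0.9})^{-0.499}\le k^{-0.499}$.
  If $z>\log n$, take $\rho=0$, and note that
  $\Psi_k''(U)=O(\sigma_k^{-3})$. In both cases, \eqref{taylor} and the
  bound $0<\Psi_k'\le\sigma_k^{-1}$ show that Alice's move guarantees
  \[
    \E\Psi_{k-1}(U+\xi)\ge\Psi_k(U)
      -O\bigl(k^{-0.5005}\sigma_k^{-1}+\sigma_k^{-3}\bigr).
  \]
  Since $\Psi_{k-1}$ is increasing, the induction hypothesis now
  gives~\eqref{induction}.

  \strong{Well mixed positions.} Splitting the sum at $l=n^{0.9}$ gives
  $e_n=O(n^{-0.00045})$. In a well mixed position with $n$ cards, both
  players have cards. So~\eqref{induction} and part (ii) of the Main
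  Lemma yield
  \[
    V\ge\Phi\Bigl(\frac{S-O(n^{0.4995})}{\sigma_n}\Bigr)-e_n
     \ge\Phi\Bigl(\frac S{\sqrt{4n/3}}\Bigr)-O(n^{-0.00045}).
  \]
  Exchanging the players gives another well mixed position, with value
  $1-V$ and point count $-S$. The same inequality for that position is
  the matching upper bound.

  \strong{Random deals.} In either deal, a sum of $\ell$ consecutive
  signs has mean $O_\lambda(\sqrt\ell)$. By Hoeffding's
  inequality~\cite{Hoeffding}, which also holds for sampling without
  replacement, its absolute value exceeds $\sqrt\ell\log n$ with
  probability at most $2e^{-c\log^2n}$. There are at most $n^2$ such
  sums, so the deal is generically well mixed.

  In both deals, the mean of $S/\sqrt n$ tends to $2\lambda\int_0^1f$.
  For independent dealing, the central limit theorem shows that
  $S/\sqrt n$ is asymptotically normal with variance $\int_0^1f^2$. For a
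  hand of fixed size, the central limit theorem for sampling without
  replacement~\cite{WW} gives the same conclusion with variance
  $\int_0^1f^2-(\int_0^1f)^2$. By~\eqref{moments}, $S/\sqrt{4n/3}$ has
  limiting mean $\mu$ and limiting variance $5$ or $5-48(1-\log2)^2$,
  respectively.
\end{proof}

Finally, we treat positions in which Alice has a surplus.

\begin{surplustheorem}[redux]
  Every position with $n$ cards and surplus $L>0$ has value
  $V\ge1-Ce^{-cL^2/n}$. In particular, if the cards are dealt at random
  in a fixed ratio $r:1$ with $r>1$, then generically $V\ge1-e^{-c_rn}$
  for some constant $c_r>0$.
\end{surplustheorem}
\begin{proof}
  Here $n$ and $L$ refer to the initial position. By enlarging $C$, we
  may assume that $n$ is large and $L\ge\sqrt n$. Then $U\ge0.9L$ at the
  start, by part (i) of the Main Lemma. As long as $U\ge L/2$, part (i)
  also shows that many cards remain, so Alice can play the move of part
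  (iii) with $\rho=0$ and cannot lose her last card. She therefore wins
  unless $U$ falls below $L/2$. Stop the process if it does.

  Up to any time, the conditional means of the variables $\xi$ sum to at
  least $-O(n^{0.4995})\ge-0.1L$. So $U$ can fall below $L/2$ only if the
  martingale obtained by summing the centered variables falls below
  $-0.3L$. This martingale has at most $n$ steps, each of size $O(1)$. By
  the Azuma--Hoeffding inequality, this happens with probability at most
  $e^{-cL^2/n}$.

  For a random deal in the ratio $r:1$, whether independent or with hands
  of fixed size, Hoeffding's inequality shows that generically $D=o(n)$
  and $a-b=\frac{r-1}{r+1}n+o(n)$. The second statement follows.
\end{proof}

\section*{Further directions}

We have not tried to optimize the exponents, and the error term in the
Main Theorem is presumably far from the truth. It would be interesting to
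know its correct order.

The distribution $P$ corresponds to a simple rule of play: choose a card
whose relative rank in the remaining deck is close to the square of a
uniform random number in $[0,1]$. The strategy in our proof is a
self-correcting version of this rule. We have not shown that exactly
optimal strategies must resemble it.

The point count need not be accurate for positions that are far from well
mixed. For example, if all of Alice's cards are higher than Bob's, then
by~\cite{AT} the value jumps from $1$ to $0$ as $b/a$ passes the golden
ratio. The Surplus Theorem covers some uneven deals, but not all of them.

\begin{problem*}
  Let $p\colon[0,1]\to[0,1]$ be continuous, and give Alice the $k$th
  lowest card independently with probability $p(k/n)$. For which
  functions $p$ does the value tend to $1$ in probability?
\end{problem*}

\begin{thebibliography}{KKW19}

\bibitem[AT10]{AT}
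Boris Alexeev and Jacob Tsimerman, \emph{An analysis of a war-like card
game}, arXiv:1001.1017, 2010.

\bibitem[Bla56]{Blackwell}
David Blackwell, \emph{An analog of the minimax theorem for vector
payoffs}, Pacific J. Math. \textbf{6} (1956), 1--8.

\bibitem[CBL06]{CBL}
Nicol\`o Cesa-Bianchi and G\'abor Lugosi, \emph{Prediction, learning, and
games}, Cambridge University Press, 2006.

\bibitem[FW08]{FW}
James Allen Fill and David B. Wilson, \emph{Two-player Knock 'em Down},
Electron. J. Probab. \textbf{13} (2008), 198--212.

\bibitem[Hoe63]{Hoeffding}
Wassily Hoeffding, \emph{Probability inequalities for sums of bounded
random variables}, J. Amer. Statist. Assoc. \textbf{58} (1963), 13--30.

\bibitem[JTC16]{JTC}
Kai Jin, Pingzhong Tang, and Shiteng Chen, \emph{On the power of dominated
players in team competitions}, arXiv:1602.02063, 2016.

\bibitem[KKW19]{KKW}
Vladimir A. Kobzar, Robert V. Kohn, and Zhilei Wang, \emph{New
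potential-based bounds for prediction with expert advice},
arXiv:1911.01641, 2019.

\bibitem[RB12]{RB}
Glenn C. Rhoads and Laurent Bartholdi, \emph{The Game of Pure Strategy is
solved!}, arXiv:1202.0695, 2012.

\bibitem[WW44]{WW}
Abraham Wald and Jacob Wolfowitz, \emph{Statistical tests based on
permutations of the observations}, Ann. Math. Statist. \textbf{15} (1944),
358--372.

\bibitem[W\"as05]{Wastlund}
Johan W\"astlund, \emph{A solution of two-person single-suit whist},
Electron. J. Combin. \textbf{12} (2005), R43.

\bibitem[Win07]{Winkler}
Peter Winkler, \emph{Mathematical mind-benders}, A K Peters, Wellesley,
MA, 2007.

\end{thebibliography}

\end{document}
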